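# Kemeny's Constant and the Sharp Number of Rounds in Multi-round Nash Equilibrium Seeking over Directed Networks with a Second-Eigenvalue Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-round algorithms for aggregative games repeat a consensus step $\mu$ times per iteration. This paper determines how large $\mu$ must be when $m$ agents use time-varying directed networks with doubly stochastic weights whose nontrivial eigenvalues have modulus at most $\lambda<1$. The main theorem holds for every row-stochastic matrix with this eigenvalue bound. It states that consensus is reached to accuracy $\varepsilon$ after $K+O((\sqrt{m\ell}+\ell)/(1-\lambda))$ rounds, where $K$ is Kemeny's constant and $\ell=\ln(m/\varepsilon)$. Now let $m\to\infty$ and $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(m)$. In the worst case over these networks and restricted strongly monotone games, $(1+o(1))m/(1-\lambda)$ rounds per iteration are necessary and sufficient for the projected multi-round algorithm to come within $\varepsilon$ of the standard centralized rate. Below about $m/(12(1-\lambda))$ rounds, its worst-case progress per round is only $O((1-\lambda)/m^2)$. Below about $m/6$ rounds, every step-size admits a game, a network and an initial point for which it cycles.

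**Keywords:** Distributed NE seeking · Aggregative game · Time-varying directed networks · Multi-round communication · Kemeny's constant

## 1 Introduction

In an aggregative game, each agent's cost depends on its own strategy and on the average of all strategies. Agents seeking a Nash equilibrium (NE) without a coordinator must estimate this average through a network. A natural design inserts several consensus rounds between two gradient steps, so that the agents behave almost as if the average were known. The basic question is how many rounds this takes.

Huang *et al.* [2] obtained linear convergence with a constant number of rounds on undirected graphs. Zhu *et al.* [1] considered time-varying directed graphs and restricted strongly monotone games. They proposed a number of rounds that depends on a bound $\lambda$ for the second eigenvalue, but not on the number $m$ of agents. Their analysis diagonalizes each weight matrix by an orthogonal matrix, which requires symmetric weights. One can instead assume a bound on the second singular value, as in [3], but this is a stronger hypothesis. The number of rounds required under the eigenvalue hypothesis has not been determined.

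The same question arises for nonreversible Markov chains. Jerison [6] bounded the mixing time by $O(\frac{m}{1-\lambda}\ln\frac{e}{1-\lambda})$. Pták and Young [4] and Szehr *et al.* [5] bounded matrix powers through function theory on the disc. In the worst case, such estimates start to decay only after about $(1+\lambda)m/(1-\lambda)$ steps. They use boundedness of the powers and ignore nonnegativity of the entries. In the other direction, Mehta and Schulman [7] constructed doubly stochastic matrices with zero nontrivial spectrum that need order $\sqrt m$ steps. Mehta [8] proposed candidates that would need order $m$ steps.

Kemeny's constant is the mean time taken to hit a target drawn from the stationary distribution [16]. It therefore bounds the mean duration of a randomized rule for stopping in equilibrium [9], but this does not control the state at a fixed time. For skip-free chains, under further monotonicity and spectral hypotheses, Fill [10] gave an exact fixed-time description through the eigenvalues.

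This paper makes three contributions.

- Firstly, every stochastic matrix with a second-eigenvalue bound is shown to reach consensus by its Kemeny constant, up to a window of order $(\sqrt{m\ell}+\ell)/(1-\lambda)$ (Theorem 1). No reversibility, laziness or bound on the stationary distribution is needed. The key step is a new inequality for the spectra of substochastic matrices (Lemma 3).
- Secondly, the resulting number of rounds is shown to be sharp for doubly stochastic weights at vanishing tolerance, both for consensus and for the algorithm of [1] (Theorems 2 and 4).
- Thirdly, using too few rounds is shown to cost a factor of order $m^2$ in the consensus exponent per round, or to destroy convergence (Theorems 3 and 5). In particular, Theorem 1 of [1] does not hold for general directed weights.

Section 2 states the problem and Sect. 3 gives the algorithm. Section 4 contains the results and proofs, Sect. 5 evaluates two examples, and Sect. 6 concludes.

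## 2 Problem Statement

There are $m\ge2$ agents. Agent $j$ chooses $x_j\in\Omega_j\subset\mathbb R^l$ and has cost $J_j(x_j,\delta(x))$, where $\delta(x)=\frac1m\sum_i x_i$. Let $\Omega=\prod_j\Omega_j$, and let $\Pi$ denote Euclidean projection. Vector norms are Euclidean and matrix norms are spectral.

**Definition 1.** *A profile $x^*\in\Omega$ is a NE if no agent can lower its cost by changing only its own strategy.*

Define
$$G_j(x_j,y)=\nabla_1J_j(x_j,y)+\tfrac1m\nabla_2J_j(x_j,y),\qquad \Psi(x)=\big(G_j(x_j,\delta(x))\big)_{j=1}^m .$$
The assumptions follow [1], with constants $0<\gamma\le L$.

**Assumption 1.** *Each $\Omega_j$ is nonempty, convex and compact. Each $J_j$ is continuously differentiable, and $J_j(x_j,\delta(x))$ is convex in $x_j$ on $\Omega_j$.*

**Assumption 2.** *Each $G_j(x_j,\cdot)$ is $L$-Lipschitz on $\mathbb R^l$ for $x_j\in\Omega_j$.*

**Assumption 3.** *The map $\Psi$ is $L$-Lipschitz on $\Omega$, and $(\Psi(x)-\Psi(x^*))^T(x-x^*)\ge\gamma\|x-x^*\|^2$ for every NE $x^*$ and every $x\in\Omega$.*

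**Lemma 1** ([12])**.** *Under Assumption 1 a NE exists, and every NE satisfies $x^*=\Pi_\Omega[x^*-\alpha\Psi(x^*)]$ for all $\alpha>0$.*

Assumption 3 makes the NE unique. During iteration $k$ the agents use a weight matrix $W(k)$.

**Assumption 4.** *Each $W(k)$ is nonnegative and doubly stochastic, with positive diagonal.*

**Assumption 5.** *For a given $\lambda\in(0,1)$, the eigenvalues $1,\lambda_2,\dots,\lambda_m$ of each $W(k)$ satisfy $|\lambda_i|\le\lambda$ for $i\ge2$.*

These two assumptions imply strong connectivity. Let $\mathcal W$ be the set of matrices satisfying them. It is closed under transposition. Put
$$\Delta=1-\lambda,\qquad P=\tfrac1m\mathbf 1\mathbf 1^T,\qquad \sigma(\mu)=\sup_{W\in\mathcal W}\|W^\mu-P\| .$$
The function $\sigma$ is nonincreasing. The quantity to be determined is
$$\mu^*(\varepsilon)=\min\{\mu\ge1:\sigma(\mu)\le\varepsilon\}.$$

For any row-stochastic $W$ with the eigenvalue bound of Assumption 5, write $W^\infty=\lim_{\mu\to\infty}W^\mu$. Its Kemeny constant is the real number
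$$K=\sum_{i=2}^m\frac1{1-\lambda_i},\qquad 0<K\le\frac{m-1}{\Delta}.\tag{1}$$

## 3 Algorithm Design

The iteration is that of [1]. Only the rule for choosing the number of rounds is new.

> **Algorithm 1.** Multi-round NE seeking
>
> **Initialization.** Choose $\alpha>0$, an integer $\mu\ge1$ and $x_j(0)\in\Omega_j$. Set $s_j(0)=x_j(0)$.
>
> **Strategy update.** Set $x_j(k+1)=\Pi_{\Omega_j}[x_j(k)-\alpha G_j(x_j(k),s_j(k))]$.
>
> **Estimate update.** Starting from $s_j(k)+x_j(k+1)-x_j(k)$, perform $\mu$ averaging rounds with $W(k)$. Call the result $s_j(k+1)$.

In matrix form,
$$s(k+1)=(W(k)^\mu\otimes I_l)\big(s(k)+x(k+1)-x(k)\big).$$
Column stochasticity gives $\sum_js_j(k)=\sum_jx_j(k)$. Hence the tracking error $h(k)=s(k)-\mathbf 1\otimes\delta(x(k))$ satisfies
$$h(k+1)=\big((W(k)^\mu-P)\otimes I_l\big)\big(h(k)+x(k+1)-x(k)\big).\tag{2}$$

With exact aggregates and $\alpha=\gamma/L^2$, the standard contraction factor is $q=\sqrt{1-\gamma^2/L^2}$. To obtain the factor $q+\varepsilon$, the proposed choice is
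$$\mu=\left\lceil\frac{m+240(\sqrt{m\ell_0}+\ell_0)}{1-\lambda}\right\rceil,\qquad \ell_0=\ln\frac{4m}{\varepsilon^2}.\tag{3}$$
The constant 240 has not been optimized. The coefficient of $m$ is optimal.

## 4 Convergence Analysis

The analysis begins with three lemmas on a single matrix. The first is Spijker's lemma.

**Lemma 2** ([13])**.** *Let $R$ be a quotient of two polynomials of degree at most $m$, with no pole on a circle $\Gamma$. Then $\int_\Gamma|R'(\zeta)|\,|d\zeta|\le2\pi m\max_\Gamma|R|$.*

A matrix $V$ is *substochastic* if it is nonnegative with row sums at most one. For $|z|<1$ write $T_V(z)=\operatorname{tr}(I-zV)^{-1}$. Sums and products over $\nu$ run over the eigenvalues of $V$, with multiplicity.

**Lemma 3.** *Let $V$ be substochastic, $0<t<1$, $r=t^2$ and $|z|=r$. Then*
$$2(1-r)\sum_\nu\frac1{|1-z\nu|^2}\le(3-2t)T_V(r)+2\big(T_V(t)-T_V(r)\big).\tag{4}$$

*Proof.* By continuity, assume that $V$ has spectral radius less than one. Then $\omega^T=\mathbf 1^T(I-V)^{-1}$ is positive and $\omega^TV\le\omega^T$.

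Fix $j$, and put $g=(I-rV)^{-1}e_j$ and $f=(I-tV)^{-1}e_j$. Let $\tau\ge0$ be the hitting time of $j$ for the killed chain with matrix $V$, with $\tau=\infty$ if $j$ is never reached. Splitting paths at time $\tau$ gives
$$g_i=g_j\,\mathbb E_i[r^\tau],\qquad f_i=f_j\,\mathbb E_i[t^\tau].$$
Set $p_i=\sqrt{g_i/g_j}\in[0,1]$. The Cauchy–Schwarz inequality yields $f_i\le f_jp_i$.

For $\theta\in(0,1)$ let $U=\{i:p_i>\theta\}$, which contains $j$. The reversed matrix $V^*_{ik}=\omega_kV_{ki}/\omega_i$ is substochastic. Let $\tau_U\ge 0$ be the hitting time of $U$ for its chain, and define
$$y_i=\omega_i\,\mathbb E^*_i[t^{\tau_U}],\qquad c^T=y^T(I-tV).$$
Then $0\le y\le\omega$, and $y=\omega$ on $U$. Conditioning on the first step shows that $c_i=0$ outside $U$. On $U$ we have $c_i\ge\omega_i-t(\omega^TV)_i\ge(1-t)\omega_i$.

Since $c^Tf=y_j=\omega_j$, we get $\sum_{i\in U}c_ip_i\ge\omega_j/f_j$. Also $p_i^2-\theta p_i\ge0$ on $U$. Therefore
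$$c^Tg=g_j\sum_{i\in U}c_ip_i^2\ge g_j\Big[\frac{\theta\omega_j}{f_j}+(1-t)\sum_{i\in U}\omega_i(p_i^2-\theta p_i)\Big].$$
The identity $I-rV=t(I-tV)+(1-t)I$ gives $\omega_j=t\,c^Tg+(1-t)y^Tg$. Using $y^Tg\ge g_j\sum_{i\in U}\omega_ip_i^2$, we obtain
$$\omega_j\ge t\theta\,\omega_j\frac{g_j}{f_j}+(1-t)g_j\sum_{i:\,p_i>\theta}\omega_i\big[(1+t)p_i^2-t\theta p_i\big].$$

Integrate against $2\theta\,d\theta$ on $(0,1)$. The bracket for index $i$ contributes $(3+t)p_i^4/3$. After multiplication by $3g_j/\omega_j$,
$$(1-t)(3+t)\sum_i\frac{\omega_i}{\omega_j}g_i^2\le3g_j-2t\frac{g_j^2}{f_j}\le(3-2t)g_j+2(f_j-g_j).\tag{5}$$
The last step uses $g_j^2/f_j\ge2g_j-f_j$ and $f_j\ge g_j$. Note that $(1-t)(3+t)\ge2(1-r)$.

The entries of $(I-zV)^{-1}$ are bounded in modulus by those of $(I-rV)^{-1}$. By Schur's inequality, the sum of the squared moduli of the eigenvalues of a matrix is at most that of its entries. Apply this to $(I-zV)^{-1}$ conjugated by $\operatorname{diag}(\sqrt{\omega_i})$:
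$$\sum_\nu|1-z\nu|^{-2}\le\sum_{i,j}\frac{\omega_i}{\omega_j}\big[(I-rV)^{-1}\big]_{ij}^2 .$$
Summing (5) over $j$ now proves (4). ∎

Next, this inequality is turned into a resolvent bound inside the unit disc.

**Lemma 4.** *Let $W$ be row-stochastic with the eigenvalue bound of Assumption 5. Let $0<\eta\le\Delta/8$, $Q=m\eta^2/\Delta^2$ and $|\zeta|=1-\eta$. Then, for all $i,j$,*
$$\big|[(\zeta I-W)^{-1}]_{ij}\big|\le\eta^{-1}\exp\big(\eta K+19+19Q\big).\tag{6}$$

*Proof.* Put $r=1-\eta$, $t=\sqrt r$ and $z=\bar\zeta$. Let $V_0$ be $W$ with row $j$ replaced by zero, and let $V_1=V_0+e_je_i^T$. The cofactors along row $j$ do not depend on that row, so
$$[(\zeta I-W)^{-1}]_{ij}=\frac{\det(\zeta I-V_0)-\det(\zeta I-V_1)}{\det(\zeta I-W)}.\tag{7}$$

*Step 1: changing one row.* For $V\in\{V_0,V_1,W\}$, let $F_V$ be the generating function of the first return to $j$. It has nonnegative coefficients, $F_V(0)=0$ and $F_V(1)\le1$. The renewal identity $[(I-uV)^{-1}]_{jj}=1/(1-F_V(u))$ and Cramer's rule give, for $|u|<1$,
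$$\det(I-uV)=\det(I-uV_0)\,(1-F_V(u)).$$
Since $|F_V(z)|\le r$, it follows that
$$|\det(I-zV)|\le\frac2\eta\,|\det(I-zW)|.\tag{8}$$

Logarithmic differentiation gives $T_V=T_{V_0}+E_V$, where $E_V(u)=uF_V'(u)/(1-F_V(u))$ has nonnegative coefficients. Convexity yields $(1-u)F_V'(u)\le1-F_V(u)$ on $[0,1)$. Thus $|E_V(u)|\le1/(1-|u|)$ for $|u|<1$, and
$$|T_V(z)-T_W(z)|\le2/\eta.\tag{9}$$

For $a\ge2$, the function $u\mapsto(1-u\lambda_a)^{-1}$ is $\Delta^{-2}$-Lipschitz on $[0,1]$. Also $1/(1-t)=(1+t)/\eta$. Hence
$$T_W(r)\le K+\frac{1+Q}\eta,\qquad T_W(t)-T_W(r)\le\frac{1+Q}\eta .$$
As $E_W$ is nonnegative and nondecreasing on $[0,1)$, we conclude that
$$T_V(r)\le K+\frac{2+Q}\eta,\qquad T_V(t)-T_V(r)\le\frac{3+Q}\eta .$$
Write $S_V=\sum_\nu|1-z\nu|^{-2}$. Lemma 3 and $3-2t\le1+2\eta\le5/4$ give
$$2\eta S_V\le(1+2\eta)K+\frac{8.5+3.25\,Q}{\eta}.\tag{10}$$

*Step 2: reflection in the unit circle.* For $|\nu|\le1$ define
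$$\beta(\nu)=1-\Big|\frac{\zeta-\nu}{1-z\nu}\Big|^2=\frac{(1-r^2)(1-|\nu|^2)}{|1-z\nu|^2}\in[0,1],$$
and let $B_V=\sum_\nu\beta(\nu)$. Then
$$|\det(\zeta I-V)|^2=|\det(I-zV)|^2\prod_\nu(1-\beta(\nu))\le|\det(I-zV)|^2e^{-B_V}.\tag{11}$$
For $W$ we have $\beta(1)=0$ and $\beta(\lambda_a)\le4\eta/\Delta\le1/2$. Since $1-\beta\ge e^{-\beta-\beta^2}$ on $[0,1/2]$,
$$|\det(\zeta I-W)|^2\ge|\det(I-zW)|^2e^{-B_W-16Q}.\tag{12}$$

The identity $2\operatorname{Re}\frac1{1-z\nu}-1=\frac{1-r^2|\nu|^2}{|1-z\nu|^2}$ shows that
$$B_V=\frac{1-r^2}{r^2}\big(2\operatorname{Re}T_V(z)-m\big)-\frac{(1-r^2)^2}{r^2}S_V .$$
Use (9), (10) and $S_W\ge0$, together with $r^{-2}\le1.31$, $(1+2\eta)r^{-2}\le1+6\eta$ and $\eta^2K\le Q$. This gives
$$B_W-B_V\le\frac8{r^2}+\frac{4\eta^2}{r^2}S_V\le2\eta K+33+21Q .$$
By (8), (11) and (12),
$$\Big|\frac{\det(\zeta I-V)}{\det(\zeta I-W)}\Big|\le\frac2\eta\exp\big(\eta K+16.5+18.5\,Q\big).$$
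Substituting the cases $V_0$ and $V_1$ into (7) proves (6). ∎

The main result can now be given.

**Theorem 1.** *Let $W$ be any $m\times m$ row-stochastic matrix whose eigenvalues $1,\lambda_2,\dots,\lambda_m$ satisfy $|\lambda_i|\le\lambda<1$ for $i\ge2$. Let $0<\varepsilon<1$ and $\ell=\ln(m/\varepsilon)$. If*
$$\mu\ \ge\ \sum_{i=2}^m\frac1{1-\lambda_i}+\frac{240(\sqrt{m\ell}+\ell)}{1-\lambda},\tag{13}$$
*then every entry of $W^\mu-W^\infty$ has modulus at most $\varepsilon/m$. In particular, its spectral norm and all its absolute row sums are at most $\varepsilon$.*

*Proof.* Take $\eta=\frac\Delta8\min\{1,\sqrt{\ell/m}\}$. Then $Q\le\ell/64$, and (13) gives $\eta(\mu-K)\ge30\ell$. In particular $\eta\mu\ge1$.

Let $R(\zeta)=(\zeta I-W)^{-1}$. The circle $|\zeta|=1-\eta$ encloses all eigenvalues except 1. Integrating by parts, as in the proof of the Kreiss matrix theorem in [14], gives
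$$W^\mu-W^\infty=\frac1{2\pi\mathrm i}\oint\zeta^\mu R(\zeta)\,d\zeta=-\frac1{2\pi\mathrm i(\mu+1)}\oint\zeta^{\mu+1}R'(\zeta)\,d\zeta .$$
By Lemmas 2 and 4, each entry has modulus at most
$$\frac{m}{\eta(\mu+1)}\,e^{-\eta(\mu-K)+19+19Q}\le m\,e^{-30\ell+19+19\ell/64}\le m\,e^{-2\ell}\le\frac\varepsilon m .$$
The middle inequality uses $\ell\ge\ln2$. ∎

**Remark 1.** *The first term of (13) is attained for every real nonnegative spectrum. Consider the chain that moves through states $2,\dots,m$ in order, holding at $i$ with probability $\lambda_i$, and is then absorbed at state 1. Its absorption time has mean $K$ and variance at most $m/\Delta^2$. At any time $\mu\le K-2\sqrt m/\Delta$, it is unabsorbed with probability at least $3/4$.*

That chain is not doubly stochastic. The next theorem shows that the worst case persists within $\mathcal W$.

**Theorem 2.** *Let $0<\varepsilon<1$ and $\ell=\ln(m/\varepsilon)$.*

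*(i) For fixed $\varepsilon$ and $m\to\infty$, uniformly in $\lambda\in(0,1)$,*
$$\frac{1-\varepsilon}{1+\varepsilon}-o(1)\le\frac{(1-\lambda)\mu^*(\varepsilon)}m\le1+o(1).$$
*If instead $m\to\infty$, $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(m)$, this ratio tends to 1.*

*(ii) If $\lambda\ge1/2$, $\varepsilon\le m^{-2}$ and $m$ exceeds an absolute constant, then, with absolute implied constants,*
$$\mu^*(\varepsilon)=\frac{m+\Theta(\sqrt{m\ell}+\ell)}{1-\lambda}.$$

*Proof.* The upper bounds follow from Theorem 1 and (1).

Let $u_j$ be the indicator row vector of $\{1,\dots,j\}$, with $u_0=0$. Define $H$ by
$$u_jH=\frac j{j+1}u_{j+1}\quad(j<m),\qquad u_mH=u_m .$$
Up to the order of its rows, $H$ is the entrywise square of the classical Helmert matrix. Row $j$ equals $(u_j-u_{j-1})H$, which is nonnegative because $j/(j+1)$ increases and stays below one. The definition gives unit row and column sums. It also shows that the nontrivial eigenvalues of $H$ are zero.

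Thus $W=\lambda I+\Delta H$ belongs to $\mathcal W$. Moreover $W^\mu=\mathbb E[H^N]$, where $N\sim\operatorname{Bin}(\mu,\Delta)$.

Let $1\le a\le m/2$, and let $v$ be the indicator column of the last $a$ agents. We have $u_aH^i=(a/a')u_{a'}$ with $a'=\min\{a+i,m\}$. Hence $u_aH^iv\le a^2/m=u_aPv$, and $u_aH^iv=0$ for $i\le m-2a$. Therefore
$$u_a(P-W^\mu)v\ge\frac{a^2}m\Pr(N\le m-2a).$$
Subtracting the means from $u_a$ and $v$ does not change the left side, and leaves each vector with squared norm $a(m-a)/m$. It follows that
$$\|W^\mu-P\|\ge\frac a{m-a}\Pr(N\le m-2a).\tag{14}$$

For (i), fix $\frac\varepsilon{1+\varepsilon}<\rho<\frac12$ and $0<\rho'<1-2\rho$, and take $a=\lfloor\rho m\rfloor$. If $\mu\Delta\le\rho'm$, Chebyshev's inequality shows that the right side of (14) tends uniformly to $\rho/(1-\rho)>\varepsilon$. Since $\rho'$ can approach $\frac{1-\varepsilon}{1+\varepsilon}$, the lower bound follows. The case $\varepsilon\to0$ follows by monotonicity of $\mu^*$.

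For (ii), take $a=1$, $n=m-2$ and $\mu=\lceil(m+(\sqrt{m\ell}+\ell)/80)/\Delta\rceil$. For large $m$, the number $Z=\mu\Delta-n$ lies in $(0,(\sqrt{m\ell}+\ell)/40]$. The standard entropy bound for binomial coefficients [15] gives
$$\Pr(N=n)\ge(8n)^{-1/2}e^{-\mu\,\mathrm{KL}(n/\mu\,\|\,\Delta)} .$$
Bounding relative entropy by the chi-square divergence,
$$\mu\,\mathrm{KL}(n/\mu\,\|\,\Delta)\le\frac{Z^2}{\lambda(n+Z)}\le2\min\{Z^2/n,\,Z\}\le\frac\ell{10}.$$
The last step uses the first term of the minimum when $\ell\le m$, and the second otherwise. By (14), $\sigma(\mu)\ge(8m^3)^{-1/2}e^{-\ell/10}$. Since $\ell\ge3\ln m$, this exceeds $\varepsilon=me^{-\ell}$ for large $m$. ∎

To study smaller $\mu$, we construct a network with zero nontrivial spectrum in which a third of the agents simply relay values.

**Lemma 5.** *Let $m\ge4$ and $n=\lfloor(m-1)/3\rfloor$. There are a doubly stochastic matrix $D$, whose nontrivial eigenvalues are all zero, and distinct coordinate row vectors $d_1,\dots,d_n$ such that $d_iD=d_{i+1}$ for $i<n$.*

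*Proof.* Let $p=m-n\ge2n+1$, and let $d_i$ be the coordinate row vector of agent $p+i$. Put
$$a_j=\frac j{2p-j}\quad(0\le j\le p),\qquad \rho_j=\frac{a_j}{a_{j+1}}=1-\frac{2p}{(j+1)(2p-j)}\quad(0\le j<p).$$
With $u_j$ as above, define $D$ on a basis by
$$\begin{aligned}
u_jD&=\rho_ju_{j+1}+a_jd_1\quad(j<p), &\quad u_pD&=u_p+d_1-\frac{u_{p-n}}{p-n},\\
d_iD&=d_{i+1}\quad(i<n), & d_nD&=\frac{u_{p-n}}{p-n}.
\end{aligned}$$
Each relation preserves the sum of the entries, so $D\mathbf 1=\mathbf 1$. Adding the relations for $u_p,d_1,\dots,d_n$ gives $\mathbf 1^TD=\mathbf 1^T$.

Rows $1,\dots,p-1$ are nonnegative because $a_j$ and $\rho_j$ increase from zero. Row $p$ equals $\frac2{p+1}(u_p+d_1)-\frac1{p-n}u_{p-n}$, which is nonnegative because $p\ge2n+1$. The remaining rows are plainly nonnegative.

Let $y_j=u_j/a_j$ for $1\le j\le p$. Then $y_jD=y_{j+1}+d_1$ for $j<p$, and so
$$y_{p-n}D^n=y_p+d_1+\dots+d_n=\mathbf 1^T .$$
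Consider the subspace of row vectors that some power of $D$ maps to a multiple of $\mathbf 1^T$. It contains $y_{p-n}$, hence every $d_i$, and hence $y_p=\mathbf 1^T-\sum_id_i$. Downward induction shows that it contains every $y_j$. It is therefore the whole space, which proves the claim about the eigenvalues. ∎

**Theorem 3.** *Let $b=\lfloor(m-1)/6\rfloor\ge3$.*

*(i) Some $W\in\mathcal W$ with all $w_{jj}\ge\lambda$ satisfies*
$$\|W^\mu-P\|^2\ge1-44\mu\lambda\Delta/b^2\qquad\text{for all }\mu\le b/(2\Delta).$$

*(ii) Every $W\in\mathcal W$ with all $w_{jj}\ge\theta$ satisfies*
$$\|W^\mu-P\|^2\le(1-4\theta\Delta/m^2)^\mu\qquad\text{for all }\mu\ge1 .$$

*Proof.* (i) Take $W=\lambda I+\Delta D$. Let $f$ be the unit vector proportional to $\sum_{i=1}^b\sin(2\pi i/b)\,d_i$. Then $fP=0$ and $\|fD-f\|=2\sin(\pi/b)$. Since $2b\le n$, we have $\|fD^i\|=1$ for $i\le b$. Since $\|D\|=1$, we have $\|fD^i-fD^{i'}\|\le2\pi|i-i'|/b$ for all $i,i'$.

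For independent $N,N'\sim\operatorname{Bin}(\mu,\Delta)$,
$$\|fW^\mu\|^2=\mathbb E\|fD^N\|^2-\tfrac12\mathbb E\|fD^N-fD^{N'}\|^2\ge\Pr(N\le b)-\frac{4\pi^2}{b^2}\mu\lambda\Delta .$$
Chebyshev's inequality gives $\Pr(N>b)\le4\mu\lambda\Delta/b^2$, and $4+4\pi^2<44$.

(ii) Let $v\perp\mathbf 1$, and relabel the agents so that $v_1\le\dots\le v_m$. Put $\Phi_a=\sum_{i\le a<j}w_{ij}$. Double stochasticity makes the flow in the opposite direction equal to $\Phi_a$.

Two standard identities for the chain $W$ and its hitting times $\tau_j$ are used [9, 16]. The first is $\sum_{i,j}\mathbb E_i\tau_j=m^2K$. The second says that, on a trip from $i$ to $j$ and back, the expected number of transitions out of $\{1,\dots,a\}$ is $(\mathbb E_i\tau_j+\mathbb E_j\tau_i)\Phi_a/m$. This number is at least one when $i\le a<j$. Summing over these pairs gives $\Phi_a\ge a(m-a)/(mK)$; compare the expansion bound in [7].

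The Cauchy–Schwarz inequality gives
$$m\|v\|^2=\sum_{i<j}(v_j-v_i)^2\le\sum_{i<j}(j-i)\sum_{a=i}^{j-1}(v_{a+1}-v_a)^2=\frac m2\sum_aa(m-a)(v_{a+1}-v_a)^2 .$$
Using the variance identity as in [11],
$$\begin{aligned}
\|v\|^2-\|Wv\|^2&=\sum_i\sum_{j<j'}w_{ij}w_{ij'}(v_j-v_{j'})^2\ge\theta\sum_{i,j}w_{ij}(v_i-v_j)^2\\
&\ge2\theta\sum_a\Phi_a(v_{a+1}-v_a)^2\ge\frac{4\theta}{mK}\|v\|^2 .
\end{aligned}$$
Apply (1) and iterate. ∎

**Remark 2.** *Let $m$ be large, let $\lambda\ge1/2$, and require self-weights of at least $1/2$. By Theorem 3, the worst-case exponent per round, $-\frac1\mu\ln\|W^\mu-P\|$, has order $\Delta/m^2$ throughout $1\le\mu\le b/(2\Delta)$. In this range, repeating rounds gains at most a constant factor. For $\mu\ge2m/\Delta$, Theorem 1 gives $\sigma(\mu)\le me^{-c\mu\Delta}$ with an absolute $c>0$, so the exponent is at least of order $\Delta$.*

These results are now applied to the game.

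**Theorem 4.** *Let $0<\varepsilon<1$.*

*(i) Under Assumptions 1–5, let $\alpha=\gamma/L^2$ and $\mu\ge\mu^*(\varepsilon^2/4)$, as is ensured by (3). Then Algorithm 1 satisfies $\|x(k)-x^*\|=O((q+\varepsilon)^k)$.*

*(ii) For every $W\in\mathcal W$ and $\mu\ge1$, there is a game satisfying Assumptions 1–3 with $l=2$ and $\gamma=L=1$ for which the following holds. If the network alternates between $W$ and $W^T$, then for every $\alpha>0$,*
$$\limsup_{k\to\infty}\|x(k)-x^*\|^{1/k}\ge\|W^\mu-P\| .$$

*Consequently, the least $\mu$ that guarantees the rate $q+\varepsilon$ for all admissible games and networks lies between $\mu^*(\varepsilon)$ and $\mu^*(\varepsilon^2/4)$. It equals $(1+o(1))m/(1-\lambda)$ when $m\to\infty$, $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(m)$.*

*Proof.* (i) This is the two-inequality argument of [1], with the norm bound now available. Write $e(k)=\|x(k)-x^*\|$. Lemma 1, nonexpansiveness of the projection and $\alpha L\le1$ give
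$$e(k+1)\le q\,e(k)+\|h(k)\| .$$
Hence $\|x(k+1)-x(k)\|\le2e(k)+\|h(k)\|$, and (2) gives
$$\|h(k+1)\|\le\tfrac{\varepsilon^2}2\big(e(k)+\|h(k)\|\big).$$
So $\max\{e(k),\|h(k)\|/\varepsilon\}$ is multiplied by at most $q+\varepsilon$ in each iteration.

(ii) Assume $\varsigma=\|W^\mu-P\|>0$, since otherwise there is nothing to prove. Let $v\perp\mathbf 1$ be a corresponding unit right singular vector. Write $x_j=(x_j',x_j'')$ and $y=(y',y'')$, and set
$$\Omega_j=\{v_j\}\times[-1,1],\qquad J_j(x_j,y)=\tfrac12(x_j'')^2+x_j''\Big(y'-\frac{x_j'-v_j}m\Big).$$
On the strategy sets, $G_j(x_j,y)=(0,x_j''+y')$ and $\Psi_j(x)=(0,x_j'')$. Assumptions 1–3 hold with $\gamma=L=1$, and the NE has $x''=0$.

The first coordinates of the estimates start at $v$ and are multiplied alternately by $W^\mu$ and its transpose. Thus $\|s'(k)\|=\varsigma^k$. If $x''(k)\not\to0$, the limit superior equals one. Otherwise the projection is eventually inactive, and
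$$\alpha s'(k)=(1-\alpha)x''(k)-x''(k+1).$$
This gives the claim.

The game in (ii) has $q=0$. The final statement therefore follows from the definition of $\mu^*$ and Theorem 2. ∎

Finally, with too few rounds, no step-size chosen from the game, $m$, $\lambda$ and $\mu$ can ensure convergence.

**Theorem 5.** *Let $m\ge6\mu+4$. There is a game with $l=1$, $L=1$ and $\gamma=1-1/m$, satisfying Assumptions 1–3, with the following property. For every $\lambda\in(0,1)$ and $\alpha>0$, there are a network sequence using three matrices of $\mathcal W$ and an initial profile for which Algorithm 1 is eventually periodic and does not converge to the NE. All eigenvalues of these matrices are real and nonnegative.*

*Proof.* In Lemma 5 we have $n\ge2\mu+1$. Identify each $d_i$ with its agent. Give agent $A=d_{\mu+1}$ the set $[-1,1]$ and the cost $\frac12(1+\frac1m)x_A^2-x_A\delta(x)$. Give all other agents the set $\{0\}$ and zero cost. Then $G_A(x_A,y)=x_A-y$ and $\Psi_A=(1-1/m)x_A$, and the NE is zero.

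First alternate $D$ and $D^T$, omit the projection, and start from $x_A=u$ and $s=(u/m)\mathbf 1$. Multiplication by $D^\mu$ moves the values at $d_{\mu+1},d_{2\mu+1}$ unchanged to $d_1,d_{\mu+1}$. Its transpose moves them back. Thus $A$ alternately holds two estimates $\xi_1,\xi_2$ that never mix with any others.

Put $X=x_A-\xi_1$ and $Y=x_A-\xi_2$. Initially $X=Y=(1-1/m)u$. The first iteration adds $-\alpha X$ to both $x_A$ and $\xi_1$. The second adds $-\alpha Y$, with the updated $Y$, to both $x_A$ and $\xi_2$. Hence $x_A-X-Y$ is constant, and two iterations multiply $(X,Y)^T$ by
$$M=\begin{pmatrix}1+\alpha^2&-\alpha\\-\alpha&1\end{pmatrix}.$$
After $2N$ iterations, $x_A=c_Nu$, where
$$c_N=1+\Big(1-\frac1m\Big)\big(\mathbf 1^TM^N\mathbf 1-2\big).\tag{15}$$
The matrix $M$ is symmetric, with determinant one and trace greater than two. The vector $\mathbf 1$ is not an eigenvector. Therefore $c_N\to\infty$. Fix $N$ with $c_N>1$.

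Now replace $D$ by $W_\theta=\theta I+(1-\theta)D$, which belongs to $\mathcal W$ for $0<\theta\le\lambda$. Restore the projection, and use $P$ in the last of the $2N$ iterations. This last change does not affect the final strategy update. The block maps the state $(u,(u/m)\mathbf 1)$ to $(F(u),(F(u)/m)\mathbf 1)$ for a continuous map $F:[-1,1]\to[-1,1]$.

Near zero, $F$ is linear. Its slope is a polynomial in $\theta$ that equals $c_N$ at $\theta=0$. Choose $\theta\in(0,\lambda]$ so that the slope exceeds one. Since $F(1)\le1$, there is $u^*\in(0,1]$ with $F(u^*)=u^*$.

Start Algorithm 1 from $x_A(0)=u^*$ and use $W(0)=P$. As $s_A(0)=x_A(0)$, this gives $x_A(1)=u^*$ and $s(1)=(u^*/m)\mathbf 1$. Repeating the block returns to this state every $2N$ iterations. ∎

## 5 Numerical Example

The following values come directly from the formulas above, without simulation.

Take $m=1000$ and $W=0.9I+0.1H$. Every nontrivial eigenvalue is $0.9$, and $K=9990$. A symmetric matrix with this spectrum would have consensus error $0.9^{5000}<10^{-228}$ after 5000 rounds. For $W$, inequality (14) with $a=220$ and Chebyshev's inequality give
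$$\|W^{5000}-P\|\ge\frac{220}{780}\Big(1-\frac{450}{60^2}\Big)>0.24 .$$

Next take the game of Theorem 5 with $m=10$, $\lambda=1/4$, $\mu=1$ and $\alpha=1$. In the notation of [1], $\gamma_\Psi=L_\Psi=0.9$ and $L_G=1$. Condition (8) of [1] holds because $1/4<9/29$, and its condition (7) holds for all $0<\alpha\le1.27$. However, $M^4\mathbf 1=(13,-8)^T$, so (15) gives $c_4=3.7$. For small positive $\theta$, the algorithm therefore has a trajectory that returns to a non-equilibrium state every eight iterations.

## 6 Conclusion

A stochastic matrix with a second-eigenvalue bound reaches consensus by its Kemeny constant, up to the window in (13). For time-varying doubly stochastic directed networks, this fixes the worst-case number of rounds per iteration of Algorithm 1 at $(1+o(1))m/(1-\lambda)$, when the tolerance in the rate vanishes subexponentially in $m$. A sufficiently small fraction of this number can leave the algorithm very slow, and fewer than about $m/6$ rounds can make it cycle. The lower bounds concern repeated averaging and Algorithm 1, and their networks are dense. The exact limit of $\sigma(\mu)$ for $\mu$ between $m/(12(1-\lambda))$ and $m/(1-\lambda)$ remains open.

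## References

1. Zhu R, Wang F, Liu Z, Chen Z (2024) Distributed Nash equilibrium seeking algorithm for aggregative games with time-varying directed communication networks. In: CCSICC 2023, LNEE 1203. Springer, pp 1–11
2. Huang S, Lei J, Hong Y (2023) A linearly convergent distributed Nash equilibrium seeking algorithm for aggregative games. IEEE Trans Automat Control 68(3):1753–1759
3. Bianchi M, Grammatico S (2021) Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate. IEEE Control Syst Lett 5(2):499–504
4. Pták V, Young NJ (1980) Functions of operators and the spectral radius. Linear Algebra Appl 29:357–392
5. Szehr O, Reeb D, Wolf MM (2015) Spectral convergence bounds for classical and quantum Markov processes. Commun Math Phys 333:565–595
6. Jerison D (2013) General mixing time bounds for finite Markov chains via the absolute spectral gap. arXiv:1310.8021
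7. Mehta JC, Schulman LJ (2020) Edge expansion and spectral gap of nonnegative matrices. In: Proceedings of SODA 2020. arXiv:1909.12497
8. Mehta JC (2022) Combinatorial and algebraic properties of nonnegative matrices. PhD thesis, California Institute of Technology
9. Aldous D, Fill JA (2002) Reversible Markov Chains and Random Walks on Graphs, Chap. 2: General Markov chains. Unfinished monograph
10. Fill JA (2009) On hitting times and fastest strong stationary times for skip-free and more general chains. J Theor Probab 22:587–600
11. Nedić A, Olshevsky A, Ozdaglar A, Tsitsiklis JN (2009) On distributed averaging algorithms and quantization effects. IEEE Trans Automat Control 54(11):2506–2517
12. Facchinei F, Pang J-S (2003) Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York
13. Spijker MN (1991) On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. BIT 31:551–555
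14. LeVeque RJ, Trefethen LN (1984) On the resolvent condition in the Kreiss matrix theorem. BIT 24:584–591
15. Ash RB (1965) Information Theory. Interscience, New York
16. Kemeny JG, Snell JL (1960) Finite Markov Chains. Van Nostrand, Princeton
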